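# Limits on the efficiency of potential function minimizers and best equilibria in combinatorial congestion games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer showed that minimizers of Rosenthal's potential are within the non-atomic price of anarchy $\rho(\mathcal D)$ of the social optimum if the aggregation polytope has the integer decomposition property (IDP) and is box-totally dual integral (box-TDI). We study how far this theorem can be extended.

(i) We prove a converse. Allow resources to be split into parallel links that carry background players. Then potential minimizers satisfy the bound for all cost classes if and only if the up-closure of the set of load profiles is integrally convex. For symmetric games and all numbers of players, this says exactly that the dominant of the strategy polytope satisfies IDP and box-TDI.

(ii) For polynomial costs of any fixed degree, the worst-case price of stability of symmetric games with the IDP equals that of arbitrary congestion games. For affine costs it is $1+1/\sqrt3$, whereas $\rho=4/3$.

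(iii) For polynomial costs of degree $d\to\infty$, the worst-case price of stability rises from about $d/\ln d$ to $d+1-O(1/d)$ if one player with her own terminals joins a symmetric network game. The same happens if matroids are replaced by arbitrarily embedded copies of any fixed non-matroid clutter.

**Mathematics Subject Classification** 91A10 · 90C27 · 90C57

# 1 Introduction

## 1.1 Motivation and background

In a congestion game, each player selects a set of resources, and a resource becomes more expensive as more players use it. Rosenthal [15] showed that these games admit a potential function, whose minimizers are pure Nash equilibria. Such minimizers are the standard tool for bounding the *price of stability*, the ratio between the social costs of a best equilibrium and of an optimum.

For polynomial costs of degree at most $d$ with non-negative coefficients, Christodoulou and Gairing [5] determined the worst-case price of stability $\gamma_d$. It is close to $d+1$ for large $d$. Fotakis [9] proved a better bound for symmetric network games, namely the price of anarchy $\rho(\mathcal D)$ of non-atomic games with costs in the class $\mathcal D$. For polynomials, this bound grows only like $d/\ln d$.

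Kleer and Schäfer [13] gave a polyhedral explanation. The bound $\rho(\mathcal D)$ holds for potential minimizers whenever the sum of the players' strategy polytopes satisfies IDP and box-TDI. This covers, among others, common source network games and non-symmetric matroid games. They regard box-TDI as a mainly technical assumption and raise the possibility that it is redundant.

## 1.2 Our contributions

We address the question opposite to theirs:

> Which structural properties of the strategy sets are *necessary* for the bound $\rho(\mathcal D)$, and how much is lost without them?

All games are unweighted, and all polynomials have non-negative coefficients.

1. We characterize the strategy sets for which potential minimizers satisfy the bound in every *refinement*, that is, after splitting resources into parallel links and adding players who have no choice (Sect. 3). The condition is integral convexity of the up-closure of the feasible loads. If it fails, the bound fails for polynomials of every sufficiently large degree. With link capacities, it fails already for affine costs.
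2. For every $d\ge1$, the worst-case price of stability of symmetric games with the IDP is exactly $\gamma_d$ (Sect. 4).
3. For directed network games in which all players but one have the same source and sink, the worst-case price of stability is $d+1-O(1/d)$ (Sect. 5.1).
4. The same value holds for games whose strategy sets are arbitrarily embedded copies of any one clutter that is not the set of bases of a matroid (Sect. 5.2).

Result 1 concerns potential minimizers, which are the equilibria selected in [13]. Results 2–4 bound the cost of every pure equilibrium from below.

## 1.3 Significance and implications of our results

For symmetric games whose strategies have equal size, Result 1 shows that IDP and box-TDI are exactly what the bound requires, if it is to hold for all numbers of players and all refinements. Result 2 shows that symmetry and the IDP alone give no improvement over arbitrary games:

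| Worst-case price of stability | $d=1$ | $d=2$ | $d\to\infty$ |
|---|---|---|---|
| IDP and box-TDI [13] | 1.333 | 1.626 | $\sim d/\ln d$ |
| Symmetric with IDP (Theorem 4.1) | 1.577 | 2.361 | $\sim d$ |
| Arbitrary games [5] | 1.577 | 2.361 | $\sim d$ |

Results 3 and 4 concern the two non-symmetric applications in [13]. The price of stability never exceeds $d+1$. Hence a small step beyond either application already gives the worst possible value, up to an additive $O(1/d)$.

## 1.4 Further comparison with related work

The value $\gamma_1$ was established by Christodoulou and Koutsoupias [6] and Caragiannis et al. [3]. The lower-bound instances in [2,5,6] are non-symmetric, and we are not aware of a previous determination of the price of stability of symmetric games. Our base game in Sect. 4.1 uses the same three kinds of resources as those instances, and the idea of ranking the players comes from [5]. The new step is the symmetrization, which must exclude all additional cheap equilibria. For the price of *anarchy*, Hao and Michini [11] showed that symmetry does not help even in networks.

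Integral convexity goes back to Favati and Tardella [8]; see Murota and Tamura [14] for a survey. Its connection with box-TDI rests on a theorem of Chervet, Grappe and Robert [4], who also compare box-TDI with the IDP. Our upper bound in Sect. 3.1 adapts the argument of [9,13].

Matroids are known to be maximal for fast convergence of best responses [1] and for immunity to the Braess paradox [10]. Result 4 is an analogue for the price of stability. It uses the exchange lemma of [1,12].

# 2 Preliminaries

## 2.1 Congestion games and Rosenthal's potential

A *tuple* $T=(N,E,(\mathcal S_i)_{i\in N})$ consists of $n=|N|$ players, a finite set $E$ of resources, and non-empty strategy sets $\mathcal S_i\subseteq 2^E$. It is *symmetric* if all $\mathcal S_i$ coincide. A game additionally has non-negative, non-decreasing cost functions $c_e$.

A strategy profile induces a load profile $x$, where $x_e$ counts the users of $e$. Each user of $e$ pays $c_e(x_e)$. The social cost and Rosenthal's potential are
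$$C(x)=\sum_e x_ec_e(x_e),\qquad \Phi(x)=\sum_e\sum_{k=1}^{x_e}c_e(k).$$
A *Rosenthal minimizer* is a profile minimizing $\Phi$, and OPT is the minimum of $C$. An *equilibrium* is a profile in which no player can lower her cost by changing her own strategy. The price of stability is the least social cost of an equilibrium divided by OPT.

## 2.2 Polyhedra and integral convexity

A *box* is a set $\{x:l\le x\le u\}$ with integral $l\le u$. A polyhedron is *box-integral* if its intersection with every box has only integral vertices. A polyhedron $P$ has the *IDP* if, for all $k\ge1$, every integral point of $kP$ is a sum of $k$ integral points of $P$. We use box-TDI only through the following characterization.

**Proposition 2.1** ([4]; see [14, Proposition 2.8]) *An integral polyhedron $P$ is box-TDI if and only if $kP$ is box-integral for every integer $k\ge1$.*

Let $L$ be the set of load profiles of $T$. The *aggregation polytope* is $P_N=\operatorname{conv}(L)$. The hypotheses of [13] imply that $P_N$ is box-integral and that $P_N\cap\mathbb Z^E=L$.

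The *dominant* of a polytope $P$ is $P^\uparrow=P+\mathbb R^E_{\ge0}$. Similarly, we write $L^\uparrow=L+\mathbb Z^E_{\ge0}$.

**Definition 2.2** The tuple $T$ is *integrally convex* if
$$P_N^\uparrow\cap B=\operatorname{conv}(L^\uparrow\cap B)\quad\text{for every box }B. \tag{2.1}$$

Equivalently, $P_N^\uparrow$ is box-integral and all its integral points lie in $L^\uparrow$. This is integral convexity of the set $L^\uparrow$ in the sense of [14].

**Proposition 2.3** *If $P_N$ is box-integral and $P_N\cap\mathbb Z^E=L$, then $T$ is integrally convex.*

**Proof** Let $x\in P_N^\uparrow\cap B$ and choose $y\in P_N$ with $y\le x$. By assumption, $y$ is the mean of a random vector $Y\in L$ with $\lfloor y\rfloor\le Y\le\lceil y\rceil$. Since $y_e\le x_e$, we can randomly increase each $Y_e$ to a variable $X_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ with mean $x_e$. Then $X\in L^\uparrow\cap B$ has mean $x$. ∎

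## 2.3 Inefficiency of equilibria

Following Correa, Schulz and Stier-Moses [7], define
$$\rho(\mathcal D)=\frac1{1-\beta(\mathcal D)},\qquad \beta(\mathcal D)=\sup_{c\in\mathcal D}\ \sup_{x\ge y>0}\frac{y(c(x)-c(y))}{xc(x)},$$
where $0/0=0$. Let $\mathcal P_d$ be the class of polynomials of degree at most $d$ with non-negative coefficients. Then
$$\rho_d:=\rho(\mathcal P_d)=\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1}=(1+o(1))\frac d{\ln d}.$$

**Theorem 2.4** ([5]) *The supremum of the price of stability over all congestion games with costs in $\mathcal P_d$ is $\gamma_d=\sup_{r>1}R_d(r)$, where*
$$R_d(r)=\frac{(2^dd+2^d-1)r^{d+1}-(d+1)r^d+1}{(2^d+d-1)r^{d+1}-(d+1)r^d+2^dd-d+1}.$$

The standard inequalities $\Phi\le C\le(d+1)\Phi$ give $\gamma_d\le d+1$.

# 3 Characterization for potential function minimizers

A *refinement* of $T$ is obtained in two steps:

- Each resource $e$ is replaced by a non-empty *bundle* of parallel links. A player whose strategy contains $e$ chooses one link of this bundle.
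- Any number of *background players* are added. Each has a single strategy, which consists of one link.

In a *capacitated refinement*, links also have capacities in $\mathbb Z_{\ge0}\cup\{\infty\}$, as in the non-atomic model of [7]. Both $\Phi$ and $C$ are then minimized over the profiles that respect the capacities. We assume that such a profile exists.

**Theorem 3.1** *For every tuple $T$, the following statements are equivalent.*

- *(a) $T$ is integrally convex.*
- *(b) For every class $\mathcal D$ with $\beta(\mathcal D)<1$ and every capacitated refinement with costs in $\mathcal D$, all Rosenthal minimizers have social cost at most $\rho(\mathcal D)\,\mathrm{OPT}$.*
- *(c) Every capacitated refinement with costs in $\mathcal P_1$ has a Rosenthal minimizer of social cost at most $\frac43\mathrm{OPT}$.*
- *(d) For infinitely many $d$, every uncapacitated refinement with costs in $\mathcal P_d$ has a Rosenthal minimizer of social cost at most $\rho_d\,\mathrm{OPT}$.*

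Clearly (b) implies (c) and (d). We show that (a) implies (b), and then that (c) and (d) both fail if (a) fails.

## 3.1 Upper bound

**Proof** (Theorem 3.1, (a) implies (b)) Let $f$ be the link loads of a Rosenthal minimizer, and let $g$ be those of any feasible profile. Call a link $a$ *falling* if $f_a>g_a$ and *rising* if $f_a<g_a$. Its *price* is $c_a(f_a)$ if it is falling and $c_a(f_a+1)$ if it is rising. We claim that
$$\Delta:=\sum_{a\text{ falling}}(f_a-g_a)c_a(f_a)-\sum_{a\text{ rising}}(g_a-f_a)c_a(f_a+1)\le0. \tag{3.1}$$

Let $F,G\in L$ be the corresponding bundle loads, not counting background players. Within a bundle, no falling price exceeds a rising price, since otherwise moving one player would decrease $\Phi$. For each bundle $e$, choose a number $p_e$ between its falling and rising prices. Take the least rising price if $G_e>F_e$, and the greatest falling price if $G_e<F_e$. Then $\Delta\le p^\top(F-G)$.

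By (2.1), the point $F+(G-F)/n$ is a convex combination of points $H\in L^\uparrow$ with $H_e-F_e\in\{0,\operatorname{sign}(G_e-F_e)\}$ for all $e$. Fix such an $H$. In each bundle with $H_e\neq F_e$, modify $f$ by adding one unit to a rising link, or removing one unit from a falling link, of price $p_e$.

The new link loads respect the capacities and have potential $\Phi(f)+p^\top(H-F)$. They dominate the loads of a feasible profile, because $H\in L^\uparrow$. As costs are non-negative, minimality of $f$ gives $p^\top(H-F)\ge0$. Averaging over $H$ gives $p^\top(G-F)\ge0$, which proves (3.1).

We finish as in [9,13]. Falling and rising links satisfy, respectively,
$$f_ac_a(f_a)\le g_ac_a(g_a)+\beta(\mathcal D)f_ac_a(f_a)+(f_a-g_a)c_a(f_a),$$
$$f_ac_a(f_a)\le g_ac_a(g_a)-(g_a-f_a)c_a(f_a+1).$$
Summing over all links yields $C(f)\le C(g)+\beta(\mathcal D)C(f)+\Delta$, and (b) follows. ∎

## 3.2 Lower bound

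We first reduce any failure of integral convexity to a gap between two points.

**Lemma 3.2** *Suppose that $T$ is not integrally convex. Then there are $f,g\in L^\uparrow$ and $w\in\mathbb R^E$ with the following properties, where $B$ is the smallest box containing $f$ and $g$:*

- *(i) $f_{e^*}\ge g_{e^*}+2$ for some resource $e^*$;*
- *(ii) the minimizers of $w^\top h$ over $h\in L^\uparrow\cap B$ are exactly $f$ and $g$;*
- *(iii) $w_e>0$ whenever $f_e\ne g_e$.*

**Proof** Call a box *good* if it satisfies (2.1), and *bad* otherwise. For $M\ge n$, the box $B_0=[-M,M]^E$ is good. Indeed, $\operatorname{conv}(L^\uparrow\cap B_0)$ contains $P_N$ and is closed under increasing a coordinate up to $M$.

Choose $M$ so that $B_0$ contains a bad box, and shrink $B_0$ to that box by moving one bound by one unit at a time. At some step, a good box $B'$ is cut by a hyperplane $x_{e^*}=t$, with $t\in\mathbb Z$, to give a bad box $B''$.

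The polytope $P_N^\uparrow\cap B''$ has a vertex $v\notin L^\uparrow$. This point is not a vertex of $Q=P_N^\uparrow\cap B'=\operatorname{conv}(L^\uparrow\cap B')$. Hence it lies in the interior of an edge of $Q$ that crosses the hyperplane.

Let $f$ and $g$ be the points of $L^\uparrow$ on this edge that are nearest to $v$ on either side, with $f_{e^*}>t>g_{e^*}$. This gives (i). Choose $w$ whose set of minimizers over $Q$ is this edge. Since $B\subseteq B'$ and the edge meets $B$ in the segment $[f,g]$, we obtain (ii).

Finally, let $f_e\ne g_e$. Take whichever of $f,g$ is smaller in coordinate $e$ and increase that coordinate by one. The resulting point lies in $L^\uparrow\cap B$, and by (i) it is neither $f$ nor $g$. So (ii) implies (iii). ∎

We now place a Pigou-type example on the segment $[f,g]$. Because the segment skips a load value of $e^*$, the constant costs can be discounted without changing the potential minimizer.

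**Proof** (Theorem 3.1, failure of (a) implies failure of (c) and (d)) Take $f,g,w,B$ from Lemma 3.2. Let $z$ be the coordinatewise minimum of $f$ and $g$, and let $k_e=|f_e-g_e|$. Define $E^+=\{e:f_e>g_e\}$ and $E^-=\{e:f_e<g_e\}$. By (ii) and (iii),
$$W:=\sum_{e\in E^+}w_ek_e=\sum_{e\in E^-}w_ek_e>0.$$
Choose $\sigma>0$ such that
$$\sigma\le w_{e^*}\bigl(1-\exp(-1/(2k_{e^*}))\bigr)\quad\text{and}\quad \sigma\le w^\top(h-f)\ \text{ for all }h\in(L^\uparrow\cap B)\setminus\{f,g\}.$$
Set $\varepsilon=\sigma/(2W)\in(0,1)$. None of these quantities depends on $d$.

*The capacitated game.* Fix $d\ge1$ and an integer $q$ with $2\le q\le2d$. Every bundle $e$ has a *free link* of cost $0$ and capacity $z_e$. In addition:

- if $e\in E^-$, it has a *constant link* of cost $(1-\varepsilon)w_e$ and capacity $k_e$;
- if $e\in E^+$, it has a *steep link* of cost $c_e(x)=w_e(x/(qk_e))^d$ and capacity $qk_e$, which carries $(q-1)k_e$ background players.

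Given a feasible profile, let $h_e$ be $z_e$ plus the number of non-background players on the constant or steep link of $e$, if there is one. Then $h\in L^\uparrow\cap B$, and the potential is a non-decreasing function $\Psi(h)$. Conversely, every point of $L^\uparrow\cap B$ dominates the vector $h$ of some feasible profile, obtained by filling the free links first.

A steep link costs at most $w_e$ within its capacity. Therefore
$$\Psi(h)-\Psi(f)\ge w^\top(h-f)-\varepsilon W .$$
For $h\notin\{f,g\}$, the right-hand side is at least $\sigma/2$. For $h=g$, we use $k_{e^*}\ge2$ to strengthen the inequality by
$$w_{e^*}-c_{e^*}(qk_{e^*}-1)\ge w_{e^*}\bigl(1-\exp(-d/(qk_{e^*}))\bigr)\ge\sigma .$$
Thus
$$\Psi(h)\ge\Psi(f)+\sigma/2\quad\text{for all }h\in(L^\uparrow\cap B)\setminus\{f\}. \tag{3.2}$$

Every Rosenthal minimizer therefore has $h=f$ and social cost $qW$. A profile with $h\le g$ has social cost at most $(1-\varepsilon)W+(q-1)(1-1/q)^dW$. The ratio to OPT is at least
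$$\frac{q}{1-\varepsilon+(q-1)(1-1/q)^d}. \tag{3.3}$$
For $d=1$ and $q=2$, this equals $2/(3/2-\varepsilon)>4/3$. So (c) fails.

*Removing the capacities.* Let $d\to\infty$ and $q=\lfloor d/\ln d\rfloor$. Drop all capacities and make three changes:

- replace each free link by $z_e$ links of cost $2^{-d/2}x^d$;
- replace each constant link by $k_e$ links of cost $(1-\varepsilon)w_e+2^{-d/2}x^d$;
- add to each bundle a spare link of constant cost $2^{d/2}$.

Call a profile *proper* if it uses no spare link, has load at most one on each replacement link, and respects the former capacities of the steep links. Proper profiles correspond to feasible profiles of the capacitated game, with potential and social cost changed by $o(1)$.

An improper profile has potential at least
$$\min\Bigl\{2^{d/2},\ \min_{e\in E^+}w_e\bigl(1+1/(qk_e)\bigr)^d\Bigr\},$$
which tends to infinity because $d/q\ge\ln d$. On the other hand,
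$$\Psi(f)\le\sum_{e\in E^+}w_e\bigl(1+qk_e/(d+1)\bigr)\le3W.$$
By (3.2), for large $d$ every Rosenthal minimizer is proper and has $h=f$.

Since $(1-1/q)^d\le1/d$, expression (3.3) shows that its ratio to OPT is at least $(1-o(1))\,d/((1-\varepsilon)\ln d)$. This exceeds $\rho_d$ for all sufficiently large $d$. So (d) fails. ∎

## 3.3 Symmetric games

**Corollary 3.3** *Let $P$ be a $0/1$-polytope, and let $T_n$ be the symmetric $n$-player tuple whose strategies are the vertices of $P$. The statements of Theorem 3.1 hold for all $T_n$ if and only if $P^\uparrow$ satisfies IDP and box-TDI. If all strategies have equal size, this holds if and only if $P$ satisfies IDP and box-TDI.*

**Proof** Since $P$ is a $0/1$-polytope, every integral point of $P^\uparrow$ dominates a vertex of $P$. Hence, for $T_n$, the set $L^\uparrow$ consists of the sums of $n$ integral points of $P^\uparrow$. Also $P_N^\uparrow=nP^\uparrow$. The first claim now follows from Proposition 2.1.

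If all strategies have equal size, then $P$ is a face of $P^\uparrow$. Faces inherit both the IDP and box-integrality of all dilates. The converse follows from Propositions 2.1 and 2.3. ∎

# 4 Price of stability of symmetric games

We now turn from potential minimizers to arbitrary equilibria.

**Theorem 4.1** *For every $d\ge1$, the supremum of the price of stability over symmetric congestion games with costs in $\mathcal P_d$ whose strategy polytope has the IDP equals $\gamma_d$.*

The upper bound is Theorem 2.4. For the lower bound, we construct a base game with distinct roles and then let the players choose their roles.

## 4.1 The base game

Fix $d$, a rational $r>1$, and $\varepsilon>0$. Let $\theta=1-1/r$ and $\kappa=2^d-1$. On $[0,1]$, define
$$\varphi(\lambda)=1-(1-\theta\lambda)^d,\qquad\omega(\lambda)=\int_0^1\varphi(\lambda s)\,ds .$$
The polynomial $\omega$ is increasing and concave on $[0,1]$, with $\omega(0)=0$ and $\omega(1)\le d/(d+1)$. Moreover,
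$$\omega(\lambda)+\lambda\omega'(\lambda)=\varphi(\lambda). \tag{4.1}$$

Choose an integer $M$ such that $\omega'$ varies by at most $\varepsilon/2$ on subintervals of length $1/M$. Let $n$ be large and such that $m=\theta n$ is an integer multiple of $M$.

There are $n$ *roles*. Roles $1,\dots,m$ are divided into $M$ consecutive *blocks* of equal size, and the remaining roles form block $M+1$. For a role $i$ in block $\tau\le M$, set
$$W_i=\frac M\kappa\Bigl(\omega\bigl(\tfrac\tau M\bigr)-\omega\bigl(\tfrac{\tau-1}M\bigr)\Bigr).$$
Then $W_1\ge\dots\ge W_m>0$, and the average of these numbers is $\overline W=\omega(1)/\kappa$. Set $W_i=0$ for $i>m$. For $1\le k\le m$ and $\lambda=k/m$, concavity and the mean value theorem give
$$\frac\kappa m\sum_{i\le k}W_i\le\omega(\lambda),\qquad\kappa W_k\le\omega'(\lambda)+\varepsilon/2. \tag{4.2}$$

The base game has the following resources:

- a resource $e_0$ of cost $(x/n)^d$;
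- for $i,j\le m$, a *cell* $(i,j)$ of cost $W_ix^d/m$;
- for $i\le m$, a resource $e_i$ of constant cost $K_i=1+\varepsilon+W_i-2^d\overline W$.

We have $K_i>0$, because $2^d\overline W\le\frac{2^d}{2^d-1}\cdot\frac d{d+1}\le1$.

A role $i\le m$ has two options. Its *home* option consists of $e_0$ and all cells $(i,j)$. Its *away* option consists of $e_i$ and all cells $(j,i)$. A role $i>m$ has only the home option $\{e_0\}$.

## 4.2 The symmetric game

For each permutation $\pi$ of $\{1,\dots,n\}$, take a copy of the base resources with costs divided by $n!$. Add $n$ resources called *names*, each of cost $\varepsilon x^d$.

There are $n$ players. A strategy consists of a name $\nu$ and, separately in each copy $\pi$, one option of role $\pi(\nu)$. We quote costs within a copy before division by $n!$. A player thus pays for her name plus her expected cost in a uniformly random copy.

Finally, add to each strategy a resource of cost zero that belongs to no other strategy. Let $P$ be the resulting strategy polytope. If an integral point of $kP$ is written as a non-negative combination of the vertices with total weight $k$, then each coefficient equals one of these new coordinates and is integral. So $P$ has the IDP.

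Giving the players distinct names and choosing all available away options shows that
$$\mathrm{OPT}/n\le r^{-d-1}+\theta\bigl(1+\varepsilon-(\kappa-1)\overline W\bigr)+\varepsilon. \tag{4.3}$$

## 4.3 Lower bound on the cost of equilibria

Fix an equilibrium. In this subsection, constants in $O(\cdot)$ may depend on $d,r,\varepsilon,M$, but not on $n$ or on the equilibrium.

The cost of a name is too small to force distinct names by itself. However, large sets of names receive nearly the same mixture of roles in most copies. This makes the small cost decisive.

**Lemma 4.2** *For large $n$, only $O(1)$ names are unused, and only $O(1)$ players share their name with another player.*

**Proof** Let $Z$ be the set of unused names and $Y$ the set of names used at least twice. Let $\mu$ be the largest number of users of a name. We may assume that $Z\ne\emptyset$. Counting players gives $|Y|\le|Z|\le\mu|Y|$.

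In copy $\pi$, let $h_j$ and $a_j$ be the numbers of players using the home and away options of role $j$. Let $x_0$ be the load of $e_0$. Define $\eta_\pi(i)$ as the smaller of
$$\Bigl(\frac{x_0+1}n\Bigr)^d+\frac{W_i}m\sum_{j\le m}(1+a_j)^d\qquad\text{and}\qquad K_i+\frac1m\sum_{j\le m}W_j(1+h_j)^d,$$
omitting the second expression if $i>m$. This number depends on $i$ only through its block. Since cell $(i,j)$ has load $h_i+a_j$, we have three facts.

1. A player with role $i$ in copy $\pi$ pays at least $\eta_\pi(i)-O(1/n)$ there.
2. A player who switches to an unused name $\nu'$ can pay at most $\eta_\pi(\pi(\nu'))$ in each copy $\pi$.
3. $\eta_\pi(i)=O(\mu^{d-1})$, because $a_j\le\mu$ and $\sum_ja_j\le n$.

A user of a most popular name does not gain by switching to an unused one. Hence $\varepsilon\mu^d\le\varepsilon+O(\mu^{d-1})$. It follows that $\mu=O(1)$ and $\eta_\pi(i)=O(1)$.

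For $\nu\in Y$ and $\nu'\in Z$, the equilibrium condition gives
$$\varepsilon2^d+\mathbb E_\pi\,\eta_\pi(\pi(\nu))-O(1/n)\le\varepsilon+\mathbb E_\pi\,\eta_\pi(\pi(\nu')).$$
Let $y_\tau$ and $z_\tau$ be the fractions of $Y$ and $Z$ that $\pi$ maps into block $\tau$. Averaging over $\nu$ and $\nu'$ yields
$$\varepsilon\kappa\le O(1/n)+O(1)\sum_{\tau=1}^{M+1}\mathbb E_\pi|y_\tau-z_\tau| .$$

Both $y_\tau$ and $z_\tau$ are proportions in samples drawn without replacement. They have the same mean, and their variances are at most $1/(4|Y|)$. Thus $\mathbb E_\pi|y_\tau-z_\tau|\le|Y|^{-1/2}$. For large $n$, this forces $|Y|=O(1)$. Together with $\mu=O(1)$, this proves the lemma. ∎

**Lemma 4.3** *For large $n$, every player who does not share her name uses her home option in every copy.*

**Proof** Fix a copy, and let $S$ be the set of roles of such players who use their away option there. Suppose that $k=|S|\ge1$. Let $\lambda=k/m$ and $i=\max S$, so that $W_i\le W_k$.

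By Lemma 4.2, all but $O(1)$ roles have exactly one player, and the other roles have $O(1)$ players in total. By (4.2), the player of role $i$ therefore pays at least
$$K_i+2^d\overline W-\frac\kappa m\sum_{j\in S}W_j-O(1/n)\ \ge\ 1+\varepsilon+W_i-\omega(\lambda)-O(1/n)$$
in this copy. If she switches to her home option in this copy alone, she pays at most
$$(1-\theta\lambda)^d+W_i(1+\kappa\lambda)+O(1/n)\ \le\ 1+\varepsilon/2+W_i-\omega(\lambda)+O(1/n),$$
where we used (4.1) and (4.2). For large $n$ the switch is profitable, a contradiction. ∎

**Proof** (Theorem 4.1) By Lemmas 4.2 and 4.3, every equilibrium has social cost at least $n(1+\theta\overline W)-O(1)$. Compare this with (4.3), let $n\to\infty$, and then let $\varepsilon\to0$. The supremum of the price of stability is at least
$$\frac{1+\theta\overline W}{r^{-d-1}+\theta-(\kappa-1)\theta\overline W}. \tag{4.4}$$
Evaluating the integral $\omega(1)$ gives
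$$\kappa(d+1)r^{d+1}\,\theta\overline W=dr^{d+1}-(d+1)r^d+1 .$$
Multiplying the numerator and denominator of (4.4) by $\kappa(d+1)r^{d+1}$ now gives $R_d(r)$. Taking the supremum over rational $r>1$ completes the proof. ∎

# 5 Limits of the network and matroid applications

Both constructions in this section use the following parameters, with $d\to\infty$:
$$n=d^4,\qquad\varepsilon=n2^{-d},\qquad b_j=\Bigl(\frac{n-j+1}n\Bigr)^d\quad(1\le j\le n+1).$$
Note that $n\varepsilon\to0$ and $\sum_jb_j\le1+n/(d+1)$.

In each game, $n$ players can use a resource $e_0$ of cost $(x/n)^d$. If exactly $j$ of them have left it, returning costs $b_j$. We will show that
$$\text{every equilibrium has social cost at least }n,\qquad \mathrm{OPT}\le\frac n{d+1}+O(d). \tag{5.1}$$
This gives a price of stability of at least $d+1-O(1/d)$. The upper bound $d+1$ holds for all games with costs in $\mathcal P_d$.

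## 5.1 Symmetric network games with one additional player

**Theorem 5.1** *Consider directed network congestion games with costs in $\mathcal P_d$ in which all players but one have the same source and the same sink. Their worst-case price of stability is $d+1-O(1/d)$.*

**Proof** There are $n$ *ordinary* players who travel from $v_0$ to $v_n$, and one *extra* player who travels from $u_n$ to $u_0$. The arc $(v_0,v_n)$ is $e_0$.

For $\tau=1,\dots,n$, let $\delta_\tau=b_\tau-b_{\tau+1}>0$. Layer $\tau$ has nodes $p_{\tau j},q_{\tau j}$ for $1\le j\le n$, and the following arcs:

- *lanes* $(p_{\tau j},q_{\tau j})$ of cost $(1+\varepsilon)\delta_\tau(x/2)^d$;
- a *bypass* $(u_\tau,u_{\tau-1})$ of constant cost $(1+\varepsilon)^2\tau\delta_\tau$;
- zero-cost arcs $(v_{\tau-1},p_{\tau j})$ and $(q_{\tau j},v_\tau)$ for all $j$;
- zero-cost arcs $(u_\tau,p_{\tau1})$, $(q_{\tau n},u_{\tau-1})$, and $(q_{\tau j},p_{\tau,j+1})$ for $j<n$.

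We first determine which paths can occur in an equilibrium. Consider the set consisting of $v_0,\dots,v_{\tau-1}$, $u_0,\dots,u_{\tau-1}$, the nodes of the layers below $\tau$, and all $p_{\tau j}$. Only $e_0$ and the lanes of layer $\tau$ leave it. So an ordinary player who avoids $e_0$ uses a lane in every layer.

Next consider the set consisting of $v_\tau,\dots,v_n$, $u_\tau,\dots,u_n$, the nodes of the layers above $\tau$, the nodes $p_{\tau i}$ with $i\le j$, and the nodes $q_{\tau i}$ with $i<j$. Only the bypass and the $j$-th lane of layer $\tau$ leave it. So in every layer, the extra player uses the bypass or all $n$ lanes.

Every minimal selection of these kinds is realized by a path, and lanes and bypasses have positive cost. In an equilibrium, an ordinary player therefore pays either for $e_0$ alone or for exactly one lane per layer. In each layer, the extra player pays either for the bypass alone or for exactly the $n$ lanes. No two ordinary players share a lane, since one of them could move to a lane with no ordinary player.

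Suppose that $k\ge1$ ordinary players avoid $e_0$ in an equilibrium. In a layer $\tau\ge k$, the lanes cost the extra player
$$(1+\varepsilon)\delta_\tau\bigl(k+(n-k)2^{-d}\bigr)<(1+\varepsilon)^2\tau\delta_\tau ,$$
so she uses them. Each of the $k$ ordinary players then pays at least $(1+\varepsilon)\sum_{\tau\ge k}\delta_\tau>b_k$ and gains by moving to $e_0$. This is a contradiction. Hence all ordinary players use $e_0$, and the social cost is at least $n$.

Now put the ordinary players on distinct lanes and the extra player on the bypasses. Since $\sum_\tau\delta_\tau=1$ and $\sum_\tau\tau\delta_\tau=\sum_jb_j$, this profile costs $\varepsilon(1+\varepsilon)+(1+\varepsilon)^2\sum_jb_j$. This proves (5.1). ∎

## 5.2 Non-matroid strategy sets

A *clutter* is a non-empty family of subsets of a finite ground set, none of which contains another. For a clutter $\mathcal F$, an *$\mathcal F$-game* is a game in which each player's strategy set is the image of $\mathcal F$ under her own injection of the ground set into $E$.

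**Theorem 5.2** *Let $\mathcal F$ be a clutter, and consider $\mathcal F$-games with costs in $\mathcal P_d$. If $\mathcal F$ is the set of bases of a matroid, their price of stability is at most $\rho_d$. Otherwise, their worst-case price of stability is $d+1-O(1/d)$, with an absolute implied constant.*

The first statement is due to Kleer and Schäfer [13, Theorem 4.1 and Sect. 5.3]. For the second, we use a known lemma and include its short proof.

**Lemma 5.3** ([1,12]) *Suppose that a clutter $\mathcal F$ is not the set of bases of a matroid. Then there are $X,Y\in\mathcal F$, an element $a\in X\setminus Y$, and distinct elements $b,c\in Y\setminus X$ such that every $Z\in\mathcal F$ with $Z\subseteq X\cup Y$ contains $a$ or both $b$ and $c$.*

**Proof** Choose $X,Y\in\mathcal F$ and $x\in X\setminus Y$ such that $X-x+y\notin\mathcal F$ for all $y\in Y\setminus X$. Among such triples, minimize $|Y\setminus X|$.

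Suppose first that $Y\setminus X=\{y\}$. Then $|X\setminus Y|\ge2$, and the only member of $\mathcal F$ inside $X\cup Y$ that avoids $y$ is $X$. Take $a=y$ and distinct $b,c\in X\setminus Y$, and interchange $X$ and $Y$.

Otherwise, take $a=x$ and distinct $b,c\in Y\setminus X$. If a member $Z\subseteq X\cup Y$ avoids $x$, then $(X,Z,x)$ also violates the exchange axiom. Minimality gives $Z\setminus X=Y\setminus X$, so $Z$ contains $b$ and $c$. ∎

**Proof** (Theorem 5.2) It suffices to construct a game with positive costs in which every player chooses between one resource and a pair of other resources. To simulate such a player, map $a$ to the single resource and $b,c$ to the pair. Map the other elements of $X\cup Y$ to private resources of cost zero, and all remaining elements to private resources of sufficiently large constant cost.

By Lemma 5.3 and positivity, in an equilibrium the player pays for exactly one of her two intended options. Both options remain available to her. Thus the simulation creates no cheaper equilibrium and does not increase OPT.

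For each $t=1,\dots,n$, our game has four players:

| Player | Home option | Away option |
|---|---|---|
| $L_t$ | $\{e_0\}$ | $\{r_t,p_t\}$ |
| $F_t$ | $\{p_t,q_t\}$ | $\{k_t\}$ |
| $A_t$ | $\{z_t\}$ | $\{q_t,y_t\}$ |
| $G_t$ | $\{r_{t+1},y_{t+1}\}$ | $\{z_t\}$ |

Let $V_t=b_t+2\varepsilon+d/n$. The resources $r_t,y_t$ (for $t\le n+1$) cost $\varepsilon x^d$, and $q_t,z_t$ cost $3\varepsilon x^d$. Call these resources *narrow*. The resource $p_t$ costs $V_t(x/2)^d$, and $k_t$ has constant cost $V_t+4\varepsilon$. For large $d$, a sole user of $p_t$ pays at most $\varepsilon$ for it.

If all players are away, no resource is shared. The social cost is then at most $\sum_tb_t+d+15n\varepsilon$, which gives the bound on OPT in (5.1).

Now fix an equilibrium. If a narrow resource has two users, the social cost is at least $\varepsilon2^d=n$. The same bound holds if all $L_t$ are at home. Suppose that neither case applies, and let $t$ be the largest index for which $L_t$ is away.

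We first show that $L_t$ pays at least $V_t$. By downward induction, $G_j$ and $A_j$ are at home for all $j\ge t$. Indeed, no other player uses $r_{j+1}$ or $y_{j+1}$, so $G_j$ pays $2\varepsilon$ at home and at least $3\varepsilon$ away. Once $G_j$ is at home, $A_j$ pays $3\varepsilon$ at home and at least $4\varepsilon$ away.

In particular, $A_t$ does not use $q_t$. So $F_t$ pays at most $V_t+3\varepsilon$ at home, and chooses that option. Then $p_t$ has two users, and $L_t$ pays at least $V_t$.

We next show that $L_t$ would pay less at home. Since no narrow resource is shared, the following implications hold:

- if $L_j$ or $A_j$ is away and $j>1$, then $G_{j-1}$ is away;
- if $G_j$ is away, then $A_j$ is away, and hence so is $F_j$.

Therefore $G_j,A_j,F_j$ are away for all $j<t$. Each $L_j$ with $j<t$ consequently has an away option that costs at most $2\varepsilon$.

If all these $L_j$ are away, then $L_t$ can return home at cost $b_t<V_t$. If one of them is at home, then $e_0$ currently costs at most $2\varepsilon$. One more user increases this cost by at most $d/n$, so $L_t$ can again return at cost less than $V_t$. This contradiction proves (5.1). ∎

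# 6 Concluding remarks

Once parallel links and background players are allowed, integral convexity of the up-closed load set is necessary and sufficient for Rosenthal minimizers to satisfy the non-atomic bound. For symmetric games, this recovers the two properties identified by Kleer and Schäfer, applied to the dominant.

Two questions remain open. First, Theorem 3.1 does not exclude a tuple that is not integrally convex but whose refinements always have some other good equilibrium. We do not know whether such a tuple exists. Second, Theorems 5.1 and 5.2 are tight only as $d\to\infty$, and we have not determined the exact values for fixed $d$.
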